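\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{Markov Representations of Long-Range Gibbs Processes,\\ and a Sharp Dini Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give conditions under which a stationary process on a finite alphabet is a function of a positive recurrent Markov chain. The main result concerns one-dimensional equilibrium states whose long-range interaction is a suitably summable series of smooth functions of block empirical measures. This includes every symmetric pair interaction proportional to $d^{-\alpha}$ at distance $d$, for any $\alpha>1$. Such a state has the representation whenever the susceptibility is finite, and hence at every temperature for almost every external field. For Dyson's ferromagnet with $1<\alpha\le2$ and free boundary conditions, the representation exists if and only if $h\neq0$ or $\beta<\beta_c$. For general processes of full support, a Dini condition on the rate of conditional mixing suffices. This condition is sharp among monotone rates no smaller than $1/n$, even for one-dependent processes on three symbols.
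\end{abstract}

\section{Introduction}

Regeneration is one of the oldest routes to limit theorems for dependent variables. If a process can be cut at random times into independent, identically distributed words, then its averages are governed by the classical theory. For chains with unbounded memory, this line of work goes back to \citet{df37} and \citet{harris55}. On a finite alphabet, such a decomposition with words of finite mean length exists exactly when the process is a function of a stationary Harris recurrent Markov chain (Lemma~\ref{lem:harris}).

\citet{kb08} call a component of a Markov chain a \emph{Markov marginal}. They show that when the underlying chain is uniformly contracting, the marginal has a bounded $\eta$-mixing matrix, so that its empirical measure concentrates at the rate $n^{-1/2}$. This paper goes in the opposite direction, and asks when concentration or mixing forces a process to be a Markov marginal.

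The known positive results rest on a uniform bound on the memory. \citet{lalley86} treats Gibbs states of H\"older potentials, while \citet{berbee87} and \citet{cff02} treat positive transition probabilities with summable variations. The counterpart in statistical mechanics is the condition of \citet{ruelle68} that two half-lines have bounded interaction energy. For a pair interaction decaying like $d^{-\alpha}$, it means $\alpha>2$. In the range $1<\alpha\le2$, where phase transitions occur \citep{dyson69,fs82}, we know of no regeneration theorem, even at high temperature. The usual random-cluster representation does not supply one, because infinitely many open bonds pass over every site. The closest results construct eigenfunctions of the transfer operator of the Ising ferromagnet in parts of its uniqueness region \citep{jop25,efmv24}. On the negative side, \citet{bb84} found strongly mixing processes that are not functions of any Harris chain.

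Our main result, Theorem~\ref{thm:main}, removes the uniform bound for interactions that depend smoothly on block empirical measures (Definition~\ref{def:smooth}). These include all symmetric pair interactions proportional to $d^{-\alpha}$, $\alpha>1$, of either sign and on any finite alphabet. An equilibrium state of such an interaction regenerates as soon as its empirical measure has variance $O(1/n)$. Within this class, concentration therefore does imply a Markov representation. The variance bound in turn follows from a quadratic bound on the pressure, which convexity provides for almost every external field. Neither high temperature nor correlation inequalities are needed. For the Ising ferromagnet with $1<\alpha\le2$ and free boundary conditions, Theorem~\ref{thm:dyson} gives the complete answer: the representation fails exactly on the half-line $h=0$, $\beta\ge\beta_c$.

We also determine how far a uniform bound can go when there is no such structure. For a process of full support, let $\kappa(n)$ measure the dependence of past and future given at least $n$ symbols between them, as in (\ref{eq:kappa}). This is a quantitative version of the regularity condition of \citet{walters78}. Theorem~\ref{thm:dini} shows that $\sum\kappa(n)/n<\infty$ implies regeneration. It also shows that every nonincreasing $\omega(n)\ge1/n$ with $\sum\omega(n)/n=\infty$ admits a counterexample with $\kappa=O(\omega)$. The counterexamples are one-dependent, so faster ordinary mixing does not move the threshold. In particular, they are of the kind asked for in Question~6 of \citet{bradley05}. For earlier work on the structure of one-dependent processes, see \citet{bgm93} and \citet{hhl20}.

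Several ingredients are borrowed. Expanding a nonnegative interaction into bonds is the Fortuin--Kasteleyn device, in the general form given by \citet{es88}. Renewal structure has been extracted from related expansions by \citet{berbee89} and \citet{mv20}. Writing a convex sequence as a mixture of triangular ones is P\'olya's idea. Our counterexample uses random sets that cannot be detected by product measures or by sources with small memory, as in the theory of randomness extraction \citep{cg88,krvz11}. The new step in the main theorem is to rewrite the interaction as a sum of nonnegative terms that are small on \emph{typical} blocks, and then to bound their mean by a self-improving entropy inequality.

The chains we construct are positive recurrent. We do not claim that they are contracting, and we bound only the mean of the regeneration time. Nor do we characterize all Markov marginals.

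Section~\ref{sec:not} fixes notation. Section~\ref{sec:pos} develops the regeneration criterion, and Section~\ref{sec:main} proves the main theorem and applies it to pair interactions. Conditional mixing is treated in Section~\ref{sec:dini}. Two technical proofs are given in the Appendix.

\section{Notation and Definitions}\label{sec:not}

The alphabet $\Omega$ is finite, with $q$ elements. A word $x$ has length $|x|$, and $x_{i:j}$ or $x_I$ denotes its restriction to an interval. Its empirical measure is $\hat P(x)=|x|^{-1}\sum_i\delta_{x_i}\in\R^\Omega$, and $\nrm{\cdot}$ is the Euclidean norm. For a stationary process $X$ with law $P$, we write $P(x)$ for the probability that $X_{1:|x|}=x$, and we put $\hat P_n=\hat P(X_{1:n})$.

We call $P$ a \emph{Harris marginal} if it is the law of $(f(Y_i))$, where $f$ is measurable and $Y$ is a stationary Harris recurrent Markov chain on a standard Borel space.

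Let $F$ be a probability on nonempty words, with mean length $\mu<\infty$. Consider the chain on $\{(z,i):F(z)>0,\ 1\le i\le|z|\}$ that moves from $(z,i)$ to $(z,i+1)$ if $i<|z|$, and from $(z,|z|)$ to $(z',1)$ with probability $F(z')$. It is irreducible, and its stationary law gives mass $F(z)/\mu$ to $(z,i)$. Reading the letter $z_i$ in state $(z,i)$ gives a stationary ergodic process, whose law we denote by $Q_F$. Laws of this form are called \emph{regenerative}. Let $Q_F^0$ be the law of an infinite concatenation of independent words drawn from $F$, and put
\[
U_F(x)=\sum_{k}\ \sum_{z^1\cdots z^k=x}F(z^1)\cdots F(z^k).
\]
A word begins at time $1$ with stationary probability $1/\mu$, so
\begin{equation}\label{eq:dom}
U_F(x)\le Q_F^0(x)\le\mu\,Q_F(x).
\end{equation}

\begin{lem}\label{lem:harris}
A stationary law on a finite alphabet is a Harris marginal if and only if it is regenerative.
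\end{lem}

The proof, a variant of Nummelin splitting, is in the Appendix.

An \emph{interaction} is a real function $\Phi$ on nonempty words whose restrictions $\Phi_k$ to $\Omega^k$ satisfy $\sum_k\nrm{\Phi_k}_\infty<\infty$. Put
\[
H(x)=\sum_{i\le j}\Phi(x_{i:j}),\qquad e_\Phi(P)=\sum_{k\ge1}\E\,\Phi(X_{1:k}),
\]
and let $s(P)=\inf_n n^{-1}\E[-\log P(X_{1:n})]$ be the entropy rate. The variational principle \citep{ruelle78} states that the \emph{pressure} satisfies
\[
p=\lim_{n\to\infty}\frac1n\log\sum_{x\in\Omega^n}e^{H(x)}=\max_{P\text{ stationary}}\{s(P)+e_\Phi(P)\}.
\]
The maximizers are the \emph{equilibrium states}. Both they and the pressure depend on $\Phi$ only through the functional $e_\Phi$. The inverse temperature is absorbed into $\Phi$. Adding an \emph{external field} $h\in\R^\Omega$ means replacing $\Phi_1$ by $\Phi_1+h$.

\section{Regeneration via Positive Interactions}\label{sec:pos}

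Call $\Phi$ \emph{positive} if $\Phi_k\ge0$ for all $k\ge2$. For a positive interaction and a stationary law, define the \emph{mean boundary energy}
\[
B(n)=\sum_{k\ge2}\min(k-1,n)\,\E\,\Phi(X_{1:k}),\qquad B=\sup_nB(n).
\]
Each $B(n)$ is finite, $B(n)$ is nondecreasing, and $B(n)/n$ is nonincreasing. Put
\[
U(x)=e^{H(x)-p|x|},\qquad u_n=\sum_{x\in\Omega^n}U(x).
\]

\subsection{A criterion in mean}

\begin{lem}\label{lem:ent}
If $\Phi$ is positive, then $u_n\le1$. If in addition $P$ is an equilibrium state, then
\begin{equation}\label{eq:ent}
\E\log\frac{P(X_{1:n})}{U(X_{1:n})}\le B(n).
\end{equation}
\end{lem}

\begin{proof}
Positivity gives $H(xy)\ge H(x)+H(y)$, so $u_{kn}\ge u_n^k$. Since $n^{-1}\log u_n\to0$, this forces $u_n\le1$. Counting subintervals gives $\E H(X_{1:n})=ne_\Phi(P)-B(n)$. Hence the left side of (\ref{eq:ent}) is at most $-ns(P)-ne_\Phi(P)+B(n)+np=B(n)$.
\end{proof}

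\begin{thm}\label{thm:crit}
Let $P$ be an equilibrium state of a positive interaction $\Phi$, and suppose that $B<\infty$. Then $P=Q_F$ for a law $F$ with $U_F=U$ and mean length $\mu\le e^B$. The law $F$ is determined by $\Phi$ and charges every word of length one.
\end{thm}

\begin{proof}
Write $e^{\Phi(x_I)}=1+(e^{\Phi(x_I)}-1)$ for each interval $I$ of length at least two, and expand. For $x\in\Omega^n$ this gives
\[
U(x)=\prod_{i=1}^ne^{\Phi(x_i)-p}\ \sum_{\mathcal I}\ \prod_{I\in\mathcal I}\bigl(e^{\Phi(x_I)}-1\bigr),
\]
where $\mathcal I$ runs over all families of such intervals in $[1,n]$. Every term is nonnegative. Let $F(x)$ be the same expression, restricted to families in which each pair $\{i,i+1\}\subset[1,n]$ lies in some member. Cutting an arbitrary family at its uncovered pairs shows that $U=U_F$.

By Jensen's inequality and Lemma~\ref{lem:ent}, $e^{-B}\le u_n\le1$. Let $\hat F(\theta)=\sum_zF(z)\theta^{|z|}$, which converges for $0<\theta<1$ because $F\le U$. With $u_0=1$, the identity $U=U_F$ gives $(1-\hat F(\theta))\sum_{n\ge0}u_n\theta^n=1$. Therefore
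\[
1\le\frac{1-\hat F(\theta)}{1-\theta}\le e^B.
\]
Letting $\theta\uparrow1$ shows that $F$ is a probability with mean length $\mu\le e^B$.

By (\ref{eq:dom}) and (\ref{eq:ent}), the relative entropy of $P$ with respect to $Q_F$ on the first $n$ coordinates is at most $B+\log\mu$, for every $n$. The likelihood ratios are thus uniformly integrable, and $P\ll Q_F$ on $\Omega^{\mathbb N}$. The frequency of a word $x$ converges to $Q_F(x)$ almost surely under $Q_F$, and hence under $P$. Taking expectations under the stationary law $P$ gives $P(x)=Q_F(x)$.
\end{proof}

\begin{rem}\label{rem:ruelle}
Any interaction can be made positive, without changing its equilibrium states, by adding $\nrm{\Phi_k}_\infty$ to $\Phi_k$. This proves regeneration under Ruelle's condition $\sum k\nrm{\Phi_k}_\infty<\infty$. For longer ranges, adding constants is too costly.
\end{rem}

\subsection{Making a long-range interaction positive}

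\begin{definition}\label{def:smooth}
An interaction is \emph{smooth} if
\[
\Phi(x)=\Phi^0(x)+f_k(\hat P(x)),\qquad x\in\Omega^k,\ k\ge2,
\]
where $\sum_kk\nrm{\Phi^0_k}_\infty<\infty$, each $f_k:\R^\Omega\to\R$ is of class $C^2$, and $\sum_k\gamma_k\log k<\infty$. Here $\gamma_k$ is the maximum of $|f_k|+\nrm{\nabla f_k}+\nrm{\nabla^2f_k}_{\rm op}$ over probability vectors.
\end{definition}

Given a probability vector $\nu$, put
\[
N(x)=\sum_i(\delta_{x_i}-\nu),\qquad W(x)=\frac{\nrm{N(x)}^2}{|x|}=|x|\,\nrm{\hat P(x)-\nu}^2\le2|x|.
\]
For a stationary law, let $v(k)=\max_{\ell\le k}\E W(X_{1:\ell})$.

\begin{lem}\label{lem:square}
Let $\Phi$ be smooth and let $\nu$ be a probability vector. There are a positive interaction $\Psi$ with $e_\Psi=e_\Phi$, a constant $C_0$, and numbers $a_k\ge0$ with $\sum ka_k<\infty$, such that under every stationary law the mean boundary energy of $\Psi$ satisfies
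\begin{equation}\label{eq:Bv}
B(n)\le C_0+\sum_{k\ge2}\min(k,n)\,a_k\,v(k).
\end{equation}
\end{lem}

\begin{proof}
Let $x\in\Omega^k$ with $k\ge2$. By Taylor's theorem,
\[
R(x)=f_k(\hat P(x))-f_k(\nu)-\nabla f_k(\nu)\cdot(\hat P(x)-\nu)
\]
satisfies $|R(x)|\le(\gamma_k/k)W(x)$. Adding $(\gamma_k/k)W$ thus makes $R$ nonnegative. We compensate for this addition with further nonnegative terms.

Split $x=x'x''$ with $|x'|=\lfloor k/2\rfloor$, and put
\[
D(x)=W(x')+W(x'')-W(x).
\]
By the Cauchy--Schwarz inequality, $D\ge0$. Now halve an interval of length $k$ repeatedly in this way, down to single sites. For $r\ge2$, let $n_{k,r}$ be the number of pieces of length $r$ that arise, counting the original interval. A site lies in at most $\lceil\log_2k\rceil$ such pieces, so $\sum_rrn_{k,r}\le k\lceil\log_2k\rceil$. Telescoping gives, for every stationary law,
\begin{equation}\label{eq:haar}
\E W(X_{1:k})+\sum_{r\ge2}n_{k,r}\,\E D(X_{1:r})=k\,\E W(X_1).
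\end{equation}
Put $b_r=\sum_k(\gamma_k/k)n_{k,r}$. Then $\sum_rrb_r\le\sum_k\gamma_k\lceil\log_2k\rceil<\infty$. For $x\in\Omega^k$, $k\ge2$, define
\[
\Psi(x)=\bigl(\Phi^0(x)+\nrm{\Phi^0_k}_\infty\bigr)+\Bigl(R(x)+\frac{\gamma_k}kW(x)\Bigr)+b_kD(x).
\]
All three terms are nonnegative, and $\nrm{\Psi_k}_\infty\le2\nrm{\Phi_k^0}_\infty+4\gamma_k+2kb_k$ is summable. By (\ref{eq:haar}),
\[
\sum_{k\ge2}\E\,(\Psi-\Phi)(X_{1:k})=\E\,g(X_1),
\]
where
\[
g(a)=\sum_{k\ge2}\Bigl(\nrm{\Phi^0_k}_\infty-f_k(\nu)-\nabla f_k(\nu)\cdot(\delta_a-\nu)+\gamma_kW(a)\Bigr).
\]
Taking $\Psi_1=\Phi_1-g$ gives $e_\Psi=e_\Phi$. Finally, $\E\Psi(X_{1:k})\le2\nrm{\Phi^0_k}_\infty+a_kv(k)$ with $a_k=2\gamma_k/k+2b_k$. This yields (\ref{eq:Bv}) with $C_0=2\sum k\nrm{\Phi_k^0}_\infty$.
\end{proof}

\section{The Representation Theorem}\label{sec:main}

Let $p(h)$ denote the pressure after the field $h$ has been added. We say that the \emph{susceptibility is finite} at $h$ if there are $\nu\in\R^\Omega$ and $\chi\in(0,\infty)$ such that
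\begin{equation}\label{eq:sus}
p(h+t)\le p(h)+\nu\cdot t+\chi\nrm t^2,\qquad t\in\R^\Omega.
\end{equation}
Since $p$ is Lipschitz, it is enough to have such a bound near $t=0$.

\begin{thm}\label{thm:main}
Let $\Phi$ be a smooth interaction on a finite alphabet.
\begin{itemize}
\item[(a)] Every equilibrium state with $\sup_nn\,\E\nrm{\hat P_n-\E\hat P_n}^2<\infty$ is regenerative.
\item[(b)] If the susceptibility is finite at $h$, then the equilibrium state in the field $h$ is unique, satisfies the variance bound in (a), and is regenerative.
\item[(c)] The conclusions of (b) hold for Lebesgue almost every $h\in\R^\Omega$.
\end{itemize}
\end{thm}

\begin{rem}
By Theorem~4.1 of \citet{kb08}, the hypothesis of (a) holds whenever the $\eta$-mixing matrices $\Delta_n$ of the state satisfy $\sup_n\nrm{\Delta_n}_\infty<\infty$.
\end{rem}

\begin{proof}
(a) Apply Lemma~\ref{lem:square} with $\nu$ the law of $X_1$. Then $v$ is bounded, so $B<\infty$ by (\ref{eq:Bv}), and Theorem~\ref{thm:crit} applies to $\Psi$.

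(b) Let $P$ be any equilibrium state in the field $h$. The variational principle gives $p(h+t)\ge p(h)+\E\,t(X_1)$ for all $t$. Comparison with (\ref{eq:sus}) shows that $X_1$ has law $\nu$. Apply Lemma~\ref{lem:square} with this $\nu$ to the interaction with the field included. From now on, $U$ and $B(n)$ refer to the resulting $\Psi$.

Adding $a\mapsto t(a)-t\cdot\nu$ to $\Psi_1$ preserves positivity and adds $t\cdot N(x)$ to $H(x)$. By (\ref{eq:sus}), it raises the pressure by at most $\chi\nrm t^2$. The first part of Lemma~\ref{lem:ent}, applied to this tilted interaction, gives
\begin{equation}\label{eq:mgf}
\sum_{x\in\Omega^n}U(x)\,e^{t\cdot N(x)}\le e^{n\chi\nrm t^2}.
\end{equation}
Average over a centered Gaussian vector $t$ with covariance $(4n\chi)^{-1}\mathrm{Id}$. The result is
\[
\sum_{x\in\Omega^n}U(x)\,e^{W(x)/(8\chi)}\le2^{q/2}\le e^q.
\]
Jensen's inequality and (\ref{eq:ent}) now give $\E W(X_{1:n})\le8\chi(q+B(n))$. Write $\tilde B(n)=q+B(n)$. As $\tilde B$ is nondecreasing,
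\begin{equation}\label{eq:vB}
v(n)\le8\chi\tilde B(n).
\end{equation}

We feed this back into (\ref{eq:Bv}). Since $\tilde B(n)$ is nondecreasing and $\tilde B(n)/n$ is nonincreasing,
\[
\min(k,n)\,\tilde B(k)\le k\,\tilde B(n)\qquad\text{for all }k,n.
\]
Choose $k_0$ with $8\chi\sum_{k>k_0}ka_k\le1/2$. Use $v(k)\le2k$ for $k\le k_0$ and (\ref{eq:vB}) for $k>k_0$. Then
\[
\tilde B(n)\le q+C_0+2\sum_{k\le k_0}k^2a_k+\tfrac12\tilde B(n).
\]
Each $\tilde B(n)$ is finite, so $\tilde B$ is bounded. By (\ref{eq:vB}), $v$ is bounded too, and Theorem~\ref{thm:crit} gives $P=Q_F$. The law $F$ depends only on $\Psi$, which does not depend on the choice of $P$. Hence $P$ is unique.

(c) The function $p$ is convex and finite. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every point, and (\ref{eq:sus}) holds at each such point.
\end{proof}

\begin{cor}
In case (b), the equilibrium state is absolutely regular, and $\sqrt n(\hat P_n-\nu)$ converges in law to a centered Gaussian vector.
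\end{cor}

\begin{proof}
The chain defining $Q_F$ is aperiodic, because $F$ charges words of length one. It is therefore absolutely regular \citep[Theorem 3.2]{bradley05}.

By (\ref{eq:mgf}), the weights $F(z)e^{t\cdot N(z)-\chi\nrm t^2|z|}$ generate a bounded renewal sequence, so their total mass is at most $1$. Averaging over $\pm t$ and using $\cosh y\ge1+y^2/2$ gives
\[
\tfrac12\sum_zF(z)(t\cdot N(z))^2e^{-\chi\nrm t^2|z|}\le\sum_zF(z)\bigl(1-e^{-\chi\nrm t^2|z|}\bigr)\le\chi\nrm t^2\mu.
\]
Divide by $\nrm t^2$ and let $t\to0$ along a ray. This shows that $N$ has a finite second moment under $F$. Its mean is zero, because $X_1$ has law $\nu$. The number of complete words in $[1,n]$ is almost surely asymptotic to $n/\mu$, and the lengths of the incomplete words are tight by stationarity. Anscombe's theorem completes the proof.
\end{proof}

\subsection{Example: pair interactions and the Dyson model}

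\begin{cor}\label{cor:pair}
Let $\alpha>1$ and let $K$ be any real symmetric matrix indexed by $\Omega$. Theorem~\ref{thm:main} holds for the pair interaction $|i-j|^{-\alpha}K(x_i,x_j)$, and for its sum with any interaction satisfying Ruelle's condition.
\end{cor}

\begin{proof}
For $k\ge2$, let $c_k=(k-1)^{-\alpha}-2k^{-\alpha}+(k+1)^{-\alpha}=O(k^{-\alpha-2})$. Summation by parts gives $d^{-\alpha}=\sum_{k>d}(k-d)c_k$ for $d\ge1$. Take $f_k(y)=\frac12k^2c_k\,y^{\mathsf T}Ky$, so that $\gamma_k=O(k^{-\alpha})$. For any stationary law,
\[
\sum_{k\ge2}\E f_k(\hat P_k)=\sum_{d\ge1}d^{-\alpha}\,\E K(X_0,X_d)+\tfrac12\Bigl(\sum_{k\ge2}kc_k\Bigr)\E K(X_0,X_0).
\]
The last term can be absorbed into $\Phi_1$. Thus the pair interaction has the same functional $e_\Phi$ as a smooth one.
\end{proof}

The Dyson model has $\Omega=\{-1,1\}$ and weights $\exp\bigl(\beta\sum_{i<j}|i-j|^{-\alpha}x_ix_j+h\sum_ix_i\bigr)$, where $\beta>0$ and now $h\in\R$. Let $P_{\beta,h}$ be its infinite-volume limit with free boundary conditions. This limit exists and is stationary by Griffiths' inequalities. Being a stationary Gibbs state, it is an equilibrium state \citep{ruelle78}. For $1<\alpha\le2$, spontaneous magnetization appears at a critical value $\beta_c\in(0,\infty)$ \citep{dyson69,fs82}.

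\begin{thm}\label{thm:dyson}
Let $1<\alpha\le2$. Then $P_{\beta,h}$ is a Harris marginal if and only if $h\ne0$ or $\beta<\beta_c$.
\end{thm}

\begin{proof}
For $h\neq0$ the pressure is analytic in $h$ \citep{ly52}, so Corollary~\ref{cor:pair} applies. Now let $h=0$. Put $G(i)=\E X_0X_i$, $S_n=X_1+\dots+X_n$ and $V(n)=\E S_n^2$. We use three known facts.
\begin{itemize}
\item[(i)] $G\ge0$, and $\E S_n^4\le3V(n)^2$ \citep{lebowitz74}.
\item[(ii)] If $\beta<\beta_c$, then $\sum_iG(i)<\infty$ \citep{abf87,dct16}.
\item[(iii)] If $\beta\ge\beta_c$, then $\beta\sum_{i\in\Lambda,\,j\notin\Lambda}G(i)|i-j|^{-\alpha}\ge1$ for every finite $\Lambda\ni0$ \citep{simon80,dct16}.
\end{itemize}
For $\beta<\beta_c$, (ii) gives $V(n)=O(n)$, and part (a) of Theorem~\ref{thm:main} applies.

Let $\beta\ge\beta_c$. Sum (iii) over the $n$ intervals $\Lambda$ of length $n\ge2$ that contain $0$. A fixed site $i$ occupies each position within $\Lambda$ at most once. Its coefficient is therefore at most $2\beta\sum_{d=1}^n\sum_{k\ge d}k^{-\alpha}=O(n^{2-\alpha}\log n)$. Hence, for some $c>0$,
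\begin{equation}\label{eq:Vlow}
V(2n)\ge n\sum_{|i|<n}G(i)\ge c\,n^\alpha/\log n.
\end{equation}

Suppose that $P_{\beta,0}$ is a Harris marginal. By Lemma~\ref{lem:harris}, it is a function of a stationary irreducible countable chain $Y$, of period $d$ say. Let $n$ and $g$ be multiples of $d$, and put
\[
S=X_{-n+1}+\dots+X_0,\qquad S'=X_{g+1}+\dots+X_{g+n}.
\]
Then $\E SS'=\E\,a(Y_0)b(Y_g)$, where $a(Y_0)=\E[S\mid Y_0]$ and $b(Y_g)=\E[S'\mid Y_g]$. The sum $S'$ runs over complete periods and $\E X_0=0$, so $b$ has mean zero on every cyclic class.

As $g\to\infty$, the law of $(Y_0,Y_g)$ converges in $\ell_1$, with error $\eps_g$, to the law with the same marginals under which the two states are independent given their common class. Under that law, the product of $a$ and $b$ has mean zero. By the Cauchy--Schwarz inequality and (i),
\[
|\E SS'|\le\bigl(2\eps_g\nrm a_4^2\nrm b_4^2\bigr)^{1/2}\le\sqrt{6\eps_g}\,V(n).
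\]
Since $|S'-S_n|\le2g$, we obtain
\[
V(2n)\le\bigl(2+2\sqrt{6\eps_g}\bigr)V(n)+4g\sqrt{V(n)}.
\]
As $V(n)\ge n$, it follows that $\limsup V(2n)/V(n)\le2$ along multiples of $d$. Thus $V(2^jd)\le2^{j(1+o(1))}$, which contradicts (\ref{eq:Vlow}).
\end{proof}

\section{The Threshold for Conditional Mixing}\label{sec:dini}

For a stationary law that gives positive probability to every word, define
\begin{equation}\label{eq:kappa}
\kappa(n)=\sup_{u,v,\ |z|\ge n}\left|\log\frac{P(uzv)\,P(z)}{P(uz)\,P(zv)}\right|,\qquad n\ge1.
\end{equation}
A stationary process is \emph{one-dependent} if $(X_i)_{i<0}$ and $(X_i)_{i>0}$ are independent. For any process $Y$, let $\beta_Y(n)$ be the supremum over $i$ of the total variation distance between the joint law of $(Y_k)_{k\le i}$ and $(Y_k)_{k\ge i+n}$ and the product of their laws.

\begin{thm}\label{thm:dini}
\begin{itemize}
\item[(a)] A stationary law of full support on a finite alphabet is regenerative if $\sum_n\kappa(n)/n<\infty$.
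\item[(b)] Let $\omega$ be nonincreasing, with $\omega(n)\ge1/n$ and $\sum_n\omega(n)/n=\infty$, and let $\eps>0$. There is a stationary one-dependent process $X$ of full support on three symbols, with $\kappa(n)=O(\omega(n))$ and
\begin{equation}\label{eq:psi}
\left|\frac{P(uv)}{P(u)P(v)}-1\right|\le\eps\qquad\text{for all words }u,v,
\end{equation}
that is not a Harris marginal. Moreover, if $X_i=f_i(Y_i)$, $i\ge1$, for a possibly inhomogeneous Markov chain $Y$ on standard Borel spaces, then $\sum_n\beta_Y(n)/n=\infty$.
\end{itemize}
\end{thm}

\begin{rem}
The process in (b) has $\nrm{\Delta_n}_\infty\le1+\eps$ for all $n$. A chain whose contraction coefficients are at most $\theta<1$ has $\beta_Y(n)\le\theta^n$. Thus $X$ satisfies the deviation bound of \citet{kb08} with almost the same constant as an independent sequence, yet it is not a marginal of any uniformly contracting chain.
\end{rem}

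\subsection{Sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm:dini}(a)]
Define $\Phi(ab)=\log(P(ab)/P(a))$ for letters $a,b$. For $n=1,2,4,\dots$ and $z^1,\dots,z^4\in\Omega^n$, define
\[
\Phi(z^1z^2z^3z^4)=\frac1{2n}\log\frac{P(z^1z^2z^3z^4)\,P(z^2)\,P(z^3)}{P(z^1z^2)\,P(z^2z^3)\,P(z^3z^4)}.
\]
Let $\Phi$ vanish on all other lengths. The logarithm is the sum of the two logarithms in (\ref{eq:kappa}) with $(u,z,v)=(z^1,z^2,z^3)$ and $(z^1z^2,z^3,z^4)$. Hence $4n\nrm{\Phi_{4n}}_\infty\le4\kappa(n)$. As $\kappa$ is nonincreasing, the hypothesis gives $\sum_j\kappa(2^j)<\infty$, so $\Phi$ satisfies Ruelle's condition.

Let $Q$ be any stationary law, and put $A_n=\E_Q\log P(X_{1:n})$. Then $\E_Q\Phi(X_{1:2})=A_2-A_1$ and
\[
\E_Q\Phi(X_{1:4n})=\frac{A_{4n}-A_{2n}}{2n}-\frac{A_{2n}-A_n}n.
\]
Along powers of two, therefore, $e_\Phi(Q)=\lim(A_{2n}-A_n)/n=\lim A_n/n$. It follows that
\[
s(Q)+e_\Phi(Q)=-\lim\frac1n\,\E_Q\log\frac{Q(X_{1:n})}{P(X_{1:n})}\le0,
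\]
with equality for $Q=P$. So $P$ is an equilibrium state of $\Phi$, and Remark~\ref{rem:ruelle} applies.
\end{proof}

\subsection{Construction of the counterexample}

At each of many scales, we lower the probability of a sparse random set of words by a factor close to $1-w_j$. A concatenation of short independent words cannot avoid such a set, so long words must occur with a frequency that we can bound from below.

Let $\Omega=\{0,1,2\}$, let $d(\cdot,\cdot)$ be the Hamming distance, and assume without loss of generality that $\eps\le10^{-5}$. Fix $j_0\ge30$, sufficiently large in terms of $\eps$. Put
\[
w_j=\min\{\omega(4^j),1/j\},\quad \J=\{j\ge j_0:w_j\ge j^{-2}\},\quad L_j=2^j,\quad M_j=\lceil e^{L_j/400}\rceil.
\]
Then
\begin{equation}\label{eq:div}
\sum_{j\in\J}w_j=\infty.
\end{equation}
Indeed, otherwise the nonincreasing sequence $w_j$ would be summable, so $jw_j\to0$. Then $w_j=\omega(4^j)$ eventually, which contradicts $\sum\omega(n)/n=\infty$.

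For each $j\in\J$, we shall choose a set $E_j\subset\Omega^{L_j}$ of at most $M_j$ words. Call two scales $i<j$ in $\J$ \emph{linked} if $L_i\ge j^2$. Let $G_j$ consist of the words of length $L_j$ that have no subword within distance $L_i/50$ of the first or second half of a word of $E_i$, for any linked $i<j$. The family $(E_j)$ is \emph{admissible} if, for every $j$, we have $E_j\subset G_j$ and, with $L=L_j$,
\begin{equation}\label{eq:sep}
d(y_{s+1:L},\,y'_{1:L-s})>L/50\qquad(y,y'\in E_j,\ 0\le s\le L/2),
\end{equation}
except when $y=y'$ and $s=0$. Empty sets are allowed.

We define weights $\zeta$ on words of the lengths $L_j$, $j\in\J$, and set
\begin{equation}\label{eq:Z}
Z(x)=\sum_{\mathcal I}\prod_{I\in\mathcal I}\zeta(x_I).
\end{equation}
Here $\mathcal I$ runs over families of pairwise disjoint subintervals of $[1,|x|]$ with these lengths, including the empty family. Let $Z_j$ be the same sum using only lengths below $L_j$. The weights are given recursively by
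\begin{equation}\label{eq:zeta}
\zeta(x)=-w_j\sum_{y\in E_j}Z_j(y)\,(-1/2)^{d(x,y)},\qquad x\in\Omega^{L_j}.
\end{equation}

\begin{lem}\label{lem:process}
For any admissible family, $P(x)=3^{-|x|}Z(x)$ defines a stationary one-dependent law of full support that satisfies (\ref{eq:psi}) and $\kappa=O(\omega)$. Changing one letter changes $Z$ by a factor of at most $6/5$. The same holds with any $Z_j$ in place of $Z$.
\end{lem}

This is proved in the Appendix. Single letters are uniformly distributed, so (\ref{eq:psi}) gives
\begin{equation}\label{eq:minent}
P(x)\le(e^\eps/3)^{|x|}.
\end{equation}
By Hoeffding's inequality, a binomial variable with at least $L/2$ trials and success probability $2/3$ is at most $L/50$ with probability less than $e^{-L/3}$. Together with (\ref{eq:minent}) and a union bound, this gives
\begin{equation}\label{eq:G}
P(X_{1:L_j}\notin G_j)\le L_j\sum_{i:\,L_i\ge j^2}2M_i\,e^{\eps L_i/2-L_i/3}\le2^{-j}.
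\end{equation}

Let $m=1024$. We divide a word $x$ of length $L=L_j$ into consecutive pieces $x^1,\dots,x^m$ of length $L/m$.

\begin{lem}\label{lem:test}
There is an admissible family such that, for every $j\in\J$, the function $T=3^LM^{-1}\one_{E_j}$, with $L=L_j$ and $M=M_j$, has the following properties.
\begin{itemize}
\item[(i)] $\E\,T(X_{1:L})\le1-w_j+3\cdot2^{-j}$.
\item[(ii)] Let $K_j=3^{-L/m}e^{L/(4000m)}$. For all functions $g_1,\dots,g_m:\Omega^{L/m}\to[0,K_j]$,
\[
\sum_{x\in\Omega^L}T(x)\prod_lg_l(x^l)\ \ge\ \sum_{x\in G_j}\prod_lg_l(x^l)-e^{-L/3000}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Choose the sets in increasing order of $j$. At stage $j$, both $G_j$ and $Z_j$ are already fixed. Draw $M$ independent uniform words from $\Omega^L$, and let $E_j$ consist of those that lie in $G_j$. We make three requirements.

First, all pairs of draws must satisfy (\ref{eq:sep}), apart from a draw compared with itself at shift zero. In particular, the draws are then distinct. Each distance is binomial with $L-s$ trials and parameter $2/3$. This remains true for a word compared with its own shift, since the pairs $\{i,i+s\}$ form a forest. The failure probability is at most $M^2Le^{-L/3}$.

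Second, every product set $R=R_1\times\dots\times R_m$, with $R_l\subset\Omega^{L/m}$, must satisfy
\begin{equation}\label{eq:disc}
\bigl|M^{-1}\#\{\text{draws in }G_j\cap R\}-3^{-L}|G_j\cap R|\bigr|\le M^{-1/4}.
\end{equation}
By Hoeffding's inequality, the failure probability is at most $2^{1+m3^{L/m}}e^{-2\sqrt M}$. This tends to zero, because $(\log3)/1024<1/800$.

Third, the average of $Z_j$ over the draws must be at most $1+2^{-j}$. By Lemma~\ref{lem:process}, $Z_j$ has uniform mean $1$ and takes values in $[0,e^{\eps L}]$. By Chebyshev's inequality, the failure probability is at most $4^je^{\eps L}/M$.

For $j_0$ large, all three requirements can be met at every stage. For $y\in E_j$, Lemma~\ref{lem:process} and (\ref{eq:sep}) give
\[
Z(y)=Z_j(y)+\zeta(y)\le Z_j(y)\bigl(1-w_j+M(3/5)^{L/50}\bigr)\le Z_j(y)(1-w_j+2^{-j}).
\]
Since $\E T=M^{-1}\sum_{y\in E_j}Z(y)$, the third requirement yields (i).

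For (ii), write $g_l=\int_0^{K_j}\one\{g_l>t\}\,dt$ and apply (\ref{eq:disc}). The error is at most $3^LK_j^mM^{-1/4}\le e^{L/4000-L/1600}\le e^{-L/3000}$.
\end{proof}

\subsection{Excluding Markov representations}

\begin{proof}[Proof of Theorem~\ref{thm:dini}(b)]
Let $X$ be the process given by Lemmas~\ref{lem:process} and~\ref{lem:test}. For $j\in\J$, put $L=L_j$ and $r=2^{j-30}$. For any fixed $C$ and all sufficiently large $j$,
\begin{equation}\label{eq:room}
C(e^\eps/3)^{L/m-2r}\le K_j,\qquad 3^{mr}e^{-L/3000}\le2^{-j}.
\end{equation}

Suppose that $X$ is a Harris marginal. Then $P=Q_F$ by Lemma~\ref{lem:harris}, and $Q_F^0\le\mu P$ by (\ref{eq:dom}). Generate $Q_F^0$ one letter at a time, taking as the state the unread remainder of the current word. Kill the process when it starts a word longer than $r$. Before it is killed, its state is a word of length less than $r$, and there are at most $3^r$ of these.

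Start in such a state, and generate a gap of $r$ letters followed by a window of $L$ letters. The probability of being killed is at most $2L\,F(|z|>r)$. Once the initial remainder has been read, the unkilled output has law $Q_F^0\le\mu P$. By (\ref{eq:G}), its window therefore lies outside $G_j$ with probability at most $\mu2^{-j}$.

For $y\in\Omega^{L/m}$, let $g_{a,b}(y)$ be the probability of emitting $y$, surviving, and ending in state $b$, when starting in state $a$. By (\ref{eq:minent}) and (\ref{eq:room}),
\[
g_{a,b}(y)\le\mu(e^\eps/3)^{L/m-r}\le K_j.
\]
Given the state $a_0$ at the start of the window, the probability of emitting $x$ and surviving is $\sum_{a_1,\dots,a_m}\prod_lg_{a_{l-1},a_l}(x^l)$. Apply Lemma~\ref{lem:test}(ii) to each of these at most $3^{mr}$ products. From every initial state, we find that
\[
\E[T(\text{window});\ \text{survival}]\ \ge\ \rho:=1-2L\,F(|z|>r)-(\mu+1)2^{-j}.
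\]

Now take $k$ successive pairs of a gap and a window. If $\rho>0$, the Markov property shows that the product of the $k$ values of $T$ has mean at least $\rho^k$ under $Q_F^0$. Under $P$, the windows are independent. Hence $\rho^k\le\mu(\E T)^k$ for every $k$, so $\rho\le\E T$. This is also true if $\rho\le0$. By Lemma~\ref{lem:test}(i),
\[
2^{j+1}F(|z|>2^{j-30})\ge w_j-(\mu+4)2^{-j}
\]
for all large $j\in\J$. The left side is summable because $\mu<\infty$. This contradicts (\ref{eq:div}).

Finally, suppose that $X_i=f_i(Y_i)$ for a Markov chain $Y$. Consider the window $X_{2:L+1}$, and put $t_l=1+lL/m$. Given $Y_{t_0},\dots,Y_{t_m}$, its pieces are independent, and the law $g_l$ of the $l$th piece depends only on the pair $(Y_{t_{l-1}},Y_{t_l})$. Define the \emph{core} of a piece by deleting $r$ letters from each end.

The joint law of $Y_{t_{l-1}}$, the core and $Y_{t_l}$ is within $2\beta_Y(r)$ of the product of its three marginals. So the joint law of the core and the pair is within $3\beta_Y(r)$ of the product of its two marginals. Consequently, with probability at least $1-6\beta_Y(r)$, the conditional probability of the observed core is at most twice its unconditional probability. Set $g_l$ to zero on words whose core violates this bound. Then $g_l\le K_j$, by (\ref{eq:minent}) and (\ref{eq:room}). Applying Lemma~\ref{lem:test}(ii) conditionally, and using (\ref{eq:G}), we get
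\[
\E T\ge1-6m\beta_Y(r)-2\cdot2^{-j}.
\]
Thus $6m\beta_Y(2^{j-30})\ge w_j-5\cdot2^{-j}$ for all large $j\in\J$. Since $\beta_Y$ is nonincreasing, (\ref{eq:div}) gives $\sum\beta_Y(n)/n=\infty$.
\end{proof}

\appendix

\section{Proofs of the technical lemmas}

\subsection{Harris marginals are regenerative}

\begin{proof}[Proof of Lemma~\ref{lem:harris}]
A regenerative law is a Harris marginal by construction. Conversely, let $X_i=f(Y_i)$, where $Y$ has kernel $K$ and stationary law $\pi$. By the small set theorem \citep[Theorem 5.2.1]{mt93}, there are $n\ge1$, $\delta>0$ and a set $C$ with $c=\pi(C)>0$ such that $K^n(y,\cdot)\ge\delta\,\pi(\cdot\cap C)$ for $y\in C$.

For a word $u$, let $K_u(y,dy')$ be the probability, starting from $y$, that the next $|u|$ steps emit $u$ and end in $dy'$. For $u\in\Omega^n$, choose a jointly measurable density $k_u$ for the part of $K_u$ that is absolutely continuous with respect to $\pi$. Put $A=q^n$. The $A$ sets
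\[
D_u=\{(y,y')\in C^2:k_u(y,y')\ge\delta/A\}
\]
cover $C^2$ up to a null set.

For almost every $y\in C$, some section $D_u(y)$ has measure at least $c/A$. Approximate it, to within $c/(4A^2)$, by a member of a countable dense family of subsets of $C$. This gives a word $u$, a set $C'\subset C$ with $\pi(C')\ge c/(2A)$, and a set $C_1$ of positive measure, such that
\[
\pi(C'\setminus D_u(y))\le c/(4A^2),\qquad y\in C_1.
\]
For almost every $y''\in C$, some $u'$ satisfies $\pi\{y'\in C':(y',y'')\in D_{u'}\}\ge c/(2A^2)$. Fix $u'$ for which the set $C_2$ of such $y''$ has positive measure. For $y\in C_1$ and $y''\in C_2$,
\[
\int k_u(y,y')\,k_{u'}(y',y'')\,\pi(dy')\ge(\delta/A)^2\,c/(4A^2).
\]
Hence $K_{uu'}(y,\cdot)\ge\eta\one_{C_1}(y)\pi_2(\cdot)$ for some $\eta>0$, where $\pi_2=\pi(\cdot\mid C_2)$.

Run the chain in blocks of $2n$ steps, and split off this minorant. That is, from a state in $C_1$, with probability $\eta$, emit $uu'$, draw the next state from $\pi_2$, and declare a renewal. Let $R=K^{2n}-\eta\one_{C_1}\otimes\pi_2$. Iterating $\pi=\pi R+\eta\pi(C_1)\pi_2$ gives $\sum_{k\ge0}\pi_2R^k\one\le1/(\eta\pi(C_1))$. So, starting from $\pi_2$, the first renewal time has finite mean. The words between renewals are independent, with a common law $F$.

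Since $\pi_2\le\pi/\pi(C_2)$, we have $Q_F^0\ll P$. Also $Q_F^0\ll Q_F$, by (\ref{eq:dom}). The stationary ergodic laws $P$ and $Q_F$ are thus not mutually singular, so they coincide.
\end{proof}

\subsection{Estimates for the construction}

Fix an admissible family and a word $x$, and write $Z(a,c)=Z(x_{a+1:c})$. An interval $I=(s,t]$ \emph{straddles} $b$ if $s<b<t$. At most one member of a disjoint family does so, and therefore
\begin{equation}\label{eq:cut}
Z(a,c)=Z(a,b)Z(b,c)+\sum_{a\le s<b<t\le c}Z(a,s)\,\zeta(x_{s+1:t})\,Z(t,c).
\end{equation}
For $|I|=L_j$, $j\in\J$, put
\[
\lambda(I)=w_j\sum_{y\in E_j}(3/5)^{d(x_I,y)}.
\]
Both $\zeta$ and $\lambda$ are taken to be zero on other lengths. Let $w^*(\ell)=\max\{w_j:j\in\J,\ L_j>\ell\}$.

\begin{lem}\label{lem:load}
The sum of $\lambda(I)$ over the intervals of length greater than $\ell$ that straddle a given $b$ is at most $5w^*(\ell)$. In particular, the sum over all straddling intervals is at most $5/j_0\le\eps/2$.
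\end{lem}

\begin{proof}
Consider pairs $(I,y)$, where $I=(s,s+L_j]$ straddles $b$ and $y\in E_j$. Say that the pair is of \emph{left type} if $s\le b-L_j/2$, and of \emph{right type} otherwise. By (\ref{eq:sep}), at each scale at most one pair of each type has $d(x_I,y)\le L_j/100$. Call a pair \emph{close} if $d(x_I,y)\le j^2/100$. For $j_0$ large, the pairs that are not close contribute at most
\[
w^*(\ell)\sum_{j\ge j_0}\Bigl(L_jM_j(3/5)^{L_j/100}+2(3/5)^{j^2/100}\Bigr)\le w^*(\ell).
\]

Let $(I,y)$ and $(I',y')$ be close pairs of left type, at scales $i<j$. The first half of $I$ lies in $(b-L_i,b]\subset I'$. So $y'$ has a subword within distance $(i^2+j^2)/100$ of the first half of $y$. If the scales were linked, this distance would be at most $L_i/50$, contrary to $y'\in G_j$. Hence $j>2^{i/2}\ge2i^2$, and $w_j\le1/j\le w_i/2$. Close pairs of left type thus contribute at most $2w^*(\ell)$. The same argument, with second halves, applies to those of right type.
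\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:process}]
We first show that $Z>0$ and
\begin{equation}\label{eq:Zpsi}
1-\eps\le\frac{Z(uv)}{Z(u)Z(v)}\le1+\eps.
\end{equation}
Since $Z=1$ on single letters, (\ref{eq:Zpsi}) implies that changing a letter changes $Z$ by a factor of at most $((1+\eps)/(1-\eps))^2\le6/5$.

A given word involves only finitely many scales. We may therefore use induction on the number of scales and, within that, on $|uv|$. The claim is trivial when $u$ or $v$ is empty. Let $I=(s,t]$ have length $L_j$ and straddle $b$. The claim for $Z_j$, together with (\ref{eq:zeta}), gives
\begin{equation}\label{eq:zb}
|\zeta(x_I)|\le\lambda(I)Z_j(x_I)\le(1+\eps)\lambda(I)Z(s,b)Z(b,t),
\end{equation}
because $Z_j=Z$ on words shorter than $L_j$. Insert this in (\ref{eq:cut}), and apply the claim to the shorter words on $(a,b]$ and $(b,c]$. By Lemma~\ref{lem:load},
\[
\left|\frac{Z(a,c)}{Z(a,b)Z(b,c)}-1\right|\le\frac{1+\eps}{(1-\eps)^2}\cdot\frac\eps2\le\eps.
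\]
This proves positivity and (\ref{eq:Zpsi}).

Summing $\zeta$ over any one of its letters gives zero, since $1-\frac12-\frac12=0$. By (\ref{eq:Z}), it follows that $\sum_{a\in\Omega}P(uav)=P(u)P(v)$. Taking $u$ or $v$ empty gives consistency and stationarity. The general case is one-dependence.

It remains to bound $\kappa$. Let $x=uzv$ and $b=|u|$. For $b\le t\le|x|$, put
\[
\varphi(t)=\frac{Z(0,t)}{Z(0,b)Z(b,t)}\in[1-\eps,1+\eps].
\]
The ratio in (\ref{eq:kappa}) equals $\varphi(|x|)/\varphi(b+|z|)$. For $b\le c<t$, expand both $Z(0,t)$ and $Z(b,t)$ at the point $c$, using (\ref{eq:cut}). With $I=(s,s']$ running over the subintervals of $(0,t]$ that straddle $c$, we get
\[
\varphi(t)-\varphi(c)=\sum_{I:\,s\ge b}\bigl(\varphi(s)-\varphi(c)\bigr)\frac{Z(b,s)\zeta(x_I)Z(s',t)}{Z(b,t)}+\sum_{I:\,s<b}\frac{Z(0,s)\zeta(x_I)Z(s',t)}{Z(0,b)Z(b,t)}.
\]
By (\ref{eq:Zpsi}) and (\ref{eq:zb}), each fraction has absolute value at most $2\lambda(I)$.

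Let $O_k$ be the oscillation of $\varphi$ on $\{t\ge b+k\ell\}$, so that $O_0\le1$. If $c\ge b+(k+1)\ell$, then every straddling interval of length at most $\ell$ has $s\ge b+k\ell$. Lemma~\ref{lem:load} therefore gives
\[
O_{k+1}\le\eps\,O_k+10w^*(\ell),\qquad\text{and hence}\qquad O_k\le\eps^k+20w^*(\ell).
\]
For $|z|\ge n$, take $k=\ell=\lfloor\sqrt n\rfloor$. If $L_j>\ell$ then $4^j>n$, so $w^*(\ell)\le\omega(n)$. We conclude that
\[
\kappa(n)\le2\eps^{\lfloor\sqrt n\rfloor}+40\,\omega(n),
\]
which is $O(\omega(n))$ because $\omega(n)\ge1/n$. Finally, $Z_j$ is the function $Z$ of the admissible family obtained by emptying $E_i$ for $i\ge j$, so all the claims hold for it too.
\end{proof}

\end{document}
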